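# Orthogonal Imputation of Counterfactual Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orthogonal score makes an estimated treatment effect insensitive to errors in the outcome regression and the propensity score. We ask whether imputed counterfactual data can be made insensitive in the same way, so that they are close in total variation to a real sample. We work in the fully non-linear model with independent outcome noise of known density. Second-order orthogonality turns out to be impossible. First-order orthogonality is possible exactly when the tails of the Fisher score of the noise satisfy a doubling condition. For three classes of noise, we also find the minimax number of records that can be produced from $N$ observations and black-box nuisance estimates. With nuisance errors $N^{-1/4}$ and fitted propensity $1/2$, this number has order $N^{1/2}$ for logistic noise, $N^{5/8}(\log N)^{15/8}$ for Gaussian noise, and $N$ for sufficiently smooth symmetric beta noise.

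## 1. Introduction

An observational study reveals one potential outcome per individual. There are two traditional ways to obtain a sample in which everyone received the same treatment. Regression imputation fills in the missing outcomes from a fitted regression. Inverse probability rejection keeps each treated individual with probability inversely proportional to a fitted propensity score. Each inherits the error of its fitted function at first order. When only an average is wanted, double/debiased machine learning (DML) combines the two fits so that the first-order errors cancel (Chernozhukov et al., 2018).

Mackey et al. (2018) extend this cancellation to higher orders. Huang et al. (2021) construct scores of every order for the average treatment effect (ATE) in a fully non-linear model. Their scores contain the counterfactual residual, which their algorithm replaces by a resampled factual residual. The justification is that the two residuals have the same distribution at the true regression function.

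In practice the replacement is made at an estimated regression function. It is therefore natural to apply the orthogonal condition to the replacement itself. **Can residuals be imputed so that the distribution of the completed data is orthogonal to the nuisance errors, and if so, to what order and at what cost?** Such data would protect every later analysis, including subgroup analyses and prediction.

Section 2 sets up the model and Section 3 defines orthogonality for imputation. Section 4 states the results and the algorithm, and Section 5 compares noise distributions. All proofs are in the Appendix.

### 1.1. Contributions

1. We show that no imputation rule is second-order orthogonal or exactly doubly robust.
2. Among all noise densities with finite Fisher information, we characterize those admitting a first-order orthogonal rule. The same condition decides whether any procedure can retain a constant fraction of the sample with nuisance errors of larger order than $N^{-1/2}$.
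3. We find the minimax number of records for three classes of noise. For Gaussian noise it can exceed the guarantees of both traditional methods by a power of $N$, with an exponent that depends on the smallest fitted propensity.
4. We give an algorithm attaining these gains. It oversamples treated individuals with large residuals and then shrinks their *factual* residuals.

## 2. Background

### 2.1. Notational Conventions

The covariates are $Z\in\mathbb R^d$, and the treatment $D$ takes values in $\{d^1,\dots,d^n\}$. We fix a level $d^i$ with potential outcome $Y^i$, and put $I=1_{\{D=d^i\}}$.

The outcome noise $\xi$ has density $f$ and law $F$, and $F_\delta$ is the law of $\xi+\delta$. The Fisher score is $S=-f'/f$, set to zero where $f=0$. We write $U=S(\xi)$, and $SF$ denotes the signed measure with density $Sf$. For finite measures, $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. The total variation norm is $\|\cdot\|$, and $\asymp$ means equality up to constant factors.

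### 2.2. Related Works

We use the structure-agnostic framework of Balakrishnan et al. (2023), in which only the errors of the fitted functions are constrained. Jin & Syrgkanis (2024) prove that DML is rate-optimal for the ATE in this framework. Jin et al. (2025) show that the optimal rate in the partially linear model depends on the treatment noise. Those results concern one number. Here the target is a sample, and the outcome noise is decisive.

The closest work on counterfactual data is by Luedtke & Fukumizu (2025), who train generative models with a doubly robust loss. Kennedy et al. (2023) study the related problem of density estimation. The bounds of Luedtke and Fukumizu contain a product of nuisance errors, together with approximation and entropy terms for a class of generators. We retain all covariates and assume no such class. Our impossibility results show that the product alone then does not determine how many records can be produced.

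Our criterion is the deficiency of Le Cam (1964), which also underlies sample amplification (Axelrod et al., 2020). Block & Polyanskiy (2023) find the cost of approximate rejection sampling when the likelihood ratio is known. In the Gaussian case, our operation on treated residuals is a version of measurement-based noiseless amplification in quantum optics (Fiurášek & Cerf, 2012; Chrzanowski et al., 2014). Our impossibility proofs combine random perturbations on small cells, as in Robins et al. (2009), with a comparison of posteriors in the spirit of Blackwell (1953).

### 2.3. Model Setup

We observe $N$ independent copies of $(Z,D,Y)$, where $Y=Y^i$ if $I=1$, and

$$Y^i=g(Z)+\xi,\qquad \xi\perp\!\!\!\perp(D,Z),\qquad \mathbb P(I=1\mid Z)=\pi(Z).$$

The law of $Z$ is fixed and has no atoms. The density $f$ is known and absolutely continuous, with $\mathbb EU^2<\infty$.

The fits $\hat g,\hat\pi$ come from a separate sample and are treated as fixed. We assume $0<p\le\hat\pi\le\bar p<1$, where $p$ is the essential infimum of $\hat\pi(Z)$. For $\epsilon_g,\epsilon_\pi\in(0,1]$, the only restrictions on $g$ and $\pi$ are

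$$|g-\hat g|\le1,\qquad \|g-\hat g\|_{L^4}\le\epsilon_g,\qquad \|\pi-\hat\pi\|_{L^4}\le\epsilon_\pi. \tag{1}$$

A *procedure* is any randomized map from the observations to $M$ pairs. It may use $f,\hat g,\hat\pi,\epsilon_g,\epsilon_\pi$ and the law of $Z$.

Fix $\alpha\in(0,1)$. Call $M$ *attainable* if some procedure has output within total variation distance $\alpha$ of $M$ independent copies of $(Z,Y^i)$, for every law satisfying (1). Any test or confidence set computed from this output then keeps its error probability up to $\alpha$. Let $M^*$ be the largest attainable $M\in\{0,\dots,N\}$.

Positive constants $c,C$ may depend on $f,\alpha,p,\bar p$. When a level $q$ is in use, they may also depend on $q$ and $\mathbb P(\hat\pi(Z)\le q)$.

## 3. Moment Condition and Orthogonal Condition for Imputation

Fix a covariate value $z$ and put

$$a=\hat\pi(z),\qquad \delta=g(z)-\hat g(z),\qquad \eta=\pi(z)-a.$$

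An *imputation rule* with cost $B\ge1$ consists of a nonnegative kernel $K(x,dy)$ and a nonnegative measure $K_0(dy)$, all of mass at most $B$.

A treated individual with residual $x=Y-\hat g(z)$ is kept with probability $K(x,\mathbb R)/B$. If kept, it receives a new residual $y$ drawn from the normalization of $K(x,\cdot)$. Other individuals are handled in the same way using $K_0$. The resulting record is $(z,\hat g(z)+y)$.

Write $K\mu=\int K(x,\cdot)\mu(dx)$. After multiplication by $B$, the sub-probability law of the kept residual is

$$\lambda_{\delta,\eta}=(a+\eta)KF_\delta+(1-a-\eta)K_0 .$$

The target is $F_\delta$, so the error is $\Psi_{\delta,\eta}=\lambda_{\delta,\eta}-F_\delta$. Its total mass matters, because a keeping probability that varies with $z$ distorts the covariate distribution.

**Definition 1 (Moment Condition).** A rule satisfies the moment condition if $\Psi_{0,0}=0$.

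**Definition 2 (Orthogonal Condition).** Such a rule is $k^{th}$-order orthogonal if $\|\Psi_{\delta,\eta}\|=o((|\delta|+|\eta|)^k)$ as $(\delta,\eta)\to0$.

Regression imputation is the rule $K=\mathrm{Id}$, $K_0=F$. It is the replacement of Huang et al. (2021) with an ideal pool of residuals. Inverse probability rejection is the rule $K=\mathrm{Id}/a$, $K_0=0$. Their respective errors are

$$-(1-a-\eta)(F_\delta-F)\qquad\text{and}\qquad(\eta/a)F_\delta,$$

so neither is first-order orthogonal.

The first error arises because only treated individuals carry information about $\delta$, so imputation dilutes it by the factor $a$. For standard Gaussian noise, this can be undone by weighting a treated residual $x$ by $ae^{(1-a^2)x^2/2}$ and replacing it by $ax$. With $K_0=F$, the density of $\lambda_{\delta,\eta}$ becomes

$$f(y)\big[(a+\eta)e^{\delta y/a-\delta^2/2}+1-a-\eta\big].$$

To first order this is $f(y)(1+\delta y)$, as required. However, the weight is unbounded, so this is not a rule of finite cost.

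## 4. Theoretical Results

We first settle which orders of orthogonality are possible.

**Theorem 1.** *No rule is second-order orthogonal. No rule satisfies $\Psi_{0,0}=\Psi_{\delta,0}=\Psi_{0,\eta}=0$ for any nonzero $\delta$ and $\eta$. Moreover, the following are equivalent.*

*(a) A first-order orthogonal rule exists for some, or equivalently every, $a\in(0,1)$.*

*(b) There is a constant $C$ such that, for both choices of sign and all $t\ge0$,*

$$\mathbb E(\pm U-t)_+\le C\,\mathbb E(\pm U-2t)_+ . \tag{2}$$

*(c) There is a sequence $\epsilon_N\to0$ with $N\epsilon_N^2\to\infty$ such that $\liminf M^*/N>0$ when $\epsilon_g=\epsilon_\pi=\epsilon_N$.*

Condition (2) forces $\mathbb E(U-t)_+$ to decay at most polynomially. It therefore fails whenever all moments of $U$ are finite, as for Gaussian noise. To measure what can still be gained, we consider three classes of even densities, writing $V=-\log f$.

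- **Class I.** $V$ is Lipschitz. Examples are the logistic, Laplace and Student densities.
- **Class II.** $V\in C^2(\mathbb R)$, $V''>0$, and $V''(x)/x^{\rho-2}$ has a finite positive limit as $x\to\infty$, for some $\rho>1$. The Gaussian density has $\rho=2$.
- **Class III.** $f(x)\propto(1-x^2)_+^\beta$ with $\beta>3$. Here $\mathbb E(U-t)_+\asymp(1+t)^{-\beta}$, so (2) holds.

In Classes II and III, $S$ is an increasing bijection from $\{f>0\}$ onto $\mathbb R$. Define

$$\phi_a(y)=S^{-1}\big(S(y)/a\big),\qquad e_0=\epsilon_g\epsilon_\pi+\min(\epsilon_g^2,\epsilon_\pi).$$

In Class II, for $T\ge1$, also define

$$\Gamma_a(T)=\frac{f(\phi_a(T))}{f(T)},\qquad e_1(T)=\min(\epsilon_g,\epsilon_\pi T^{1-\rho})\sqrt{f(T)\,T^{-\rho-1}} .$$

**Theorem 2.** *Let $\epsilon_g,\epsilon_\pi$ be smaller than a suitable constant, and put*

$$\mathcal M_a=\begin{cases}\min\{N,\ \max(\epsilon_g^{-2},\epsilon_\pi^{-2})\}&\text{in Class I},\\[2pt] \sup_{T\ge1}\min\{N\Gamma_a(T),\ (e_0+e_1(T))^{-2}\}&\text{in Class II},\\[2pt] \min\{N,\ e_0^{-2}\}&\text{in Class III}.\end{cases}$$

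*For every $q<1$ with $\mathbb P(\hat\pi(Z)\le q)>0$,*

$$\lfloor c\,\mathcal M_p\rfloor\le M^*\le C\,\mathcal M_q .$$

The bounds match in Classes I and III. They match in Class II whenever $\hat\pi(Z)=p$ with positive probability, and the next result gives the exponent even without this condition. The attaining rules do not use the law of $Z$. The bound $M^*\le C\mathcal M_q$ covers all procedures, and it remains true with supremum norms in (1).

**Corollary 3.** *Fix $\hat\pi$ and a density in Class II. Let $\epsilon_g=N^{-r_g}$ and $\epsilon_\pi=N^{-r_\pi}$ with $r_g,r_\pi\in(0,1/2]$, and put $r=\max(r_g,r_\pi)$. Then*

$$\frac{\log M^*}{\log N}\to\min\Big\{2r+p^{\rho/(\rho-1)}(1-2r),\ \ 2r_g+2r_\pi,\ \ \max(4r_g,2r_\pi)\Big\}.$$

*If the noise is standard Gaussian, $r_g=r_\pi=1/4$ and $\mathbb P(\hat\pi(Z)=p)>0$, then*

$$M^*\asymp N^{(1+p^2)/2}(\log N)^{5(1-p^2)/2}.$$

The better of the two traditional rules guarantees the exponent $2r$. The optimal exponent is strictly larger exactly when $r<1/2$ and $r_\pi<2r_g$.

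We now describe the attaining rules. One of the traditional rules is optimal in Class I. In the other classes, rejection is optimal if $\epsilon_\pi\le\epsilon_g^2$. In the remaining cases we use two functions of the new residual $y$: its source $\phi(y)$ among treated residuals, and the share $s(y)$ supplied by treated individuals.

In Class III, take $\phi=\phi_a$ and $s=a$. In Class II, choose $T$ to nearly maximize the expression for $\mathcal M_p$, and let $\phi$ be the odd increasing map with

$$\phi=\phi_a\ \text{ on }[0,T],\qquad V(\phi(y))-V(y)=V(\phi_a(T))-V(T)\ \text{ for }y>T. \tag{3}$$

Take $s=a$ if $\epsilon_g\le\epsilon_\pi T^{1-\rho}$. Otherwise take $s(y)=S(y)/S(\phi(y))$, with $s(0)=a$. In both classes, set

$$w(y)=\frac{s(y)f(y)}{a\,f(\phi(y))\,\phi'(y)} .$$

**Algorithm 1** Imputation with amplified factual residuals.

1. **Input:** the observations, $\hat g,\hat\pi,f$, and the desired size $M$.
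2. Choose $B\ge1$ bounding $w$ and $(1-s)/(1-a)$ for all $a\in[p,\bar p]$. For each individual, use $a=\hat\pi(Z)$.
3. If $I=1$, set $y=\phi^{-1}(Y-\hat g(Z))$ and keep the individual with probability $w(y)/B$. Discard residuals outside $\{f>0\}$.
4. If $I=0$, draw $y$ from $F$ and keep the individual with probability $(1-s(y))/((1-a)B)$.
5. **Return:** the first $M$ kept records $(Z,\hat g(Z)+y)$, padded arbitrarily if there are too few.

## 5. Comparison of Noise Distributions

Table 1 evaluates the results at $\epsilon_g=\epsilon_\pi=N^{-1/4}$ and $\hat\pi\equiv1/2$. In every row, DML estimates $\mathbb E Y^i$ with error of order $N^{-1/2}$, and the traditional rules guarantee order $N^{1/2}$ records. The entries are proved rates; no simulation is involved.

*Table 1. Orthogonality and the minimax number of records.*

| Noise | First-order orthogonal rule exists | Order of $M^*$ |
|---|---|---|
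| Logistic or Laplace | No | $N^{1/2}$ |
| Gaussian | No | $N^{5/8}(\log N)^{15/8}$ |
| Class II with index $\rho$ | No | $N^{(1+2^{-\rho/(\rho-1)})/2+o(1)}$ |
| $f\propto(1-x^2)_+^\beta$, $\beta>3$ | Yes | $N$ |

## 6. Conclusion

The imputation of counterfactual residuals can be orthogonal to first order at most, and the tails of the Fisher score determine its cost. Nuisance estimates that are accurate enough for a root-$N$ estimate of the ATE may support far fewer than $N$ counterfactual records. Our rules require the noise density. The impossibility results also apply when it is unknown, but we have not determined the optimal size in that case.

# Appendix

## 7. Auxiliary Lemmas

The first lemma turns a rule into a procedure.

**Lemma 4.** *Suppose rules with common cost $B$ satisfy $\mathbb E H^2(\lambda_{\delta(Z),\eta(Z)},F_{\delta(Z)})\le\bar H^2$ under (1). Then every integer $M\le c\min\{N/B,\bar H^{-2}\}$ is attainable, where $c$ depends only on $\alpha$.*

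*Proof.* Take $c\le1/8$ and $M\ge1$, so that $\bar H\le1/2$. Let $\Lambda=\mathbb E\lambda_{\delta(Z),\eta(Z)}(\mathbb R)$. The triangle inequality in $L^2$ gives $|\sqrt\Lambda-1|\le\bar H$. Hence $\Lambda\ge1/4$, and the normalized law of a kept record is within Hellinger distance $2\bar H$ of the target.

Given which individuals are kept, their records are independent. Thus $M$ of them have total variation error at most $2\sqrt M\bar H\le2\sqrt c$. The number kept is binomial with mean $N\Lambda/B\ge M/(4c)$. By Chebyshev's inequality, it is below $M$ with probability at most $16c$. Choose $c$ with $2\sqrt c+16c\le\alpha$. ∎

For the impossibility results, fix $q<1$ such that $\mathcal G=\{\hat\pi\le q\}$ has positive probability. Let $\omega$ be a random variable with finitely many values. It determines a shift $\delta_\omega$ with $|\delta_\omega|\le\epsilon_g$ and a propensity $\pi_\omega$ with $|\pi_\omega-\hat\pi|\le\epsilon_\pi$. At $z\in\mathcal G$, let $X=\delta_\omega+\xi$ and $I\sim\mathrm{Bernoulli}(\pi_\omega(z))$ be independent given $\omega$.

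**Lemma 5.** *Let $u=u(\omega)\in[-1,1]$, $b\ge0$ and $\Delta>0$. Let $R\ge0$ be a function and $J$ a Borel set. Suppose that for all $z\in\mathcal G$,*

$$\mathbb Eu\le b,\qquad \mathbb E[u\mid z,I=0]\le b,\qquad \mathbb E[u\mid z,I=1,X]\le b+R(X), \tag{4}$$

*and that $\mathbb E[u\mid X\in J]\ge b+\Delta$. Put $\mu=M\,\mathbb P(Z\in\mathcal G)\,\mathbb P(X\in J)$ and $C_\alpha=54/(1-\alpha)$. If*

$$\mu\Delta^2\ge C_\alpha\qquad\text{and}\qquad\mu\Delta\ge C_\alpha N\,\mathbb ER(X),$$

*then $M$ is not attainable.*

*Proof.* Divide $\mathcal G$ into $L$ cells of equal probability, and attach an independent copy of $\omega$ to each. On a cell, set $g=\hat g+\delta_\omega$ and $\pi=\pi_\omega$. Outside $\mathcal G$, set $g=\hat g$ and $\pi=\hat\pi$. Give $(D,Y)$ a fixed conditional law given $Z$ and $I=0$. Every realization satisfies (1). We keep $M,N$ fixed and let $L\to\infty$.

For a list of $M$ records $(z_j,y_j)$, call $j$ *active* if $z_j\in\mathcal G$ and $y_j-\hat g(z_j)\in J$. Let $W$ be the sum of $u-b$ over the active records, with $u$ evaluated in the cell of $z_j$. Let $\mathcal E$ be the event that no two records share a cell, at most $2\mu$ are active, and $W\ge\mu\Delta/2$.

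*A real sample.* Outside an event of probability $o(1)$, no cell is used twice. The sample can therefore be coupled with one in which each record has its own independent $\omega$. In that sample, $W$ has mean at least $\mu\Delta$ and variance at most $4\mu$. The number of active records has mean $\mu$ and variance at most $\mu$. Since $\Delta\le1$, Chebyshev's inequality gives

$$\mathbb P(\mathcal E)\ge1-17/C_\alpha-o(1).$$

*The output of a procedure.* With probability $1-o(1)$, no two observed individuals share a cell. Condition on such observations and on the output. The cell variables are then independent. Each has either its prior law or its posterior law given one individual.

Suppose the output meets the first two requirements of $\mathcal E$. Then $W$ has conditional variance at most $2\mu$. By (4), its conditional mean is at most

$$\Sigma=\sum_{m:\,Z_m\in\mathcal G,\ I_m=1}R\big(Y_m-\hat g(Z_m)\big).$$

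As $\mathbb E\Sigma\le N\mathbb ER(X)$, we have $\mathbb P(\Sigma>\mu\Delta/4)\le4/C_\alpha$. When $\Sigma\le\mu\Delta/4$, the conditional probability that $W\ge\mu\Delta/2$ is at most $32/C_\alpha$. Hence $\mathbb P(\mathcal E)\le36/C_\alpha+o(1)$.

The two probabilities differ by more than $\alpha$ for large $L$. They are averages over the cell variables, so the same is true for some realization. ∎

**Lemma 6.** *Let $\chi$ be a fair random sign, jointly distributed with a finitely valued shift $\delta$ satisfying $|\delta|\le\epsilon_g$. With $\xi$ independent of both, put $X=\delta+\xi$ and $h(X)=\mathbb E[\chi\mid X]$. Suppose $v\ge0$, $\gamma>0$ and $\mathbb E[h(X)\mid X\in J]\ge qv+\gamma$. Then*

$$M^*\le\frac{C}{\mathbb P(X\in J)}\max\left\{\frac{(1+v/\epsilon_\pi)^2}{\gamma^2},\ \frac{N\,\mathbb E(h(X)-v)_+}{\gamma}\right\}, \tag{5}$$

*where $C$ depends only on $\alpha$ and $\mathbb P(Z\in\mathcal G)$.*

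*Proof.* Let $\tau$ be an independent fair sign, and put $\pi_\omega=\hat\pi+\tau\epsilon_\pi\hat\pi(1-\hat\pi)$. On $\mathcal G$, Bayes' rule gives

$$\mathbb E[\tau\mid z,I=1]=\epsilon_\pi(1-\hat\pi)\ge\epsilon_\pi(1-q),\qquad \mathbb E[\tau\mid z,I=0]=-\epsilon_\pi\hat\pi\ge-\epsilon_\pi q .$$

Put $A=1+v/\epsilon_\pi$ and $u=(\chi-v\tau/\epsilon_\pi)/A$. The pairs $(\tau,I)$ and $(\chi,X)$ are independent. Therefore

$$\mathbb Eu=0,\qquad A\,\mathbb E[u\mid z,I=0]\le qv,\qquad A\,\mathbb E[u\mid z,I=1,X]\le qv+(h(X)-v)_+,$$

while $A\,\mathbb E[u\mid X\in J]\ge qv+\gamma$. Apply Lemma 5 with $b=qv/A$, $\Delta=\gamma/A$ and $R=(h-v)_+/A$. ∎

## 8. Proof of Theorem 1

Finite Fisher information gives $f'\in L^1$, $\mathbb EU=0$, and the standard expansions

$$\|F_\delta-F-\delta SF\|=o(\delta),\qquad \big\|\sqrt{f(\cdot-\delta)}-\sqrt f\,(1+\delta S/2)\big\|_2=o(\delta). \tag{6}$$

It also gives $H(F_\delta,F)\le C|\delta|$. Since $f$ is not constant, $SF\ne0$.

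**The two impossibility statements.** We have

$$\Psi_{\delta,\eta}=[aKF+(1-a)K_0-F]+\eta[KF-K_0]+(a+\eta)K(F_\delta-F)-(F_\delta-F).$$

The operator $K$ has norm at most $B$. By (6), first-order orthogonality is therefore equivalent to

$$KF=K_0=F,\qquad aK(SF)=SF. \tag{7}$$

Under (7), $\Psi_{\delta,\delta}-\Psi_{\delta,0}=\delta^2SF/a+o(\delta^2)$. This excludes second-order orthogonality.

If $\Psi_{0,0}=\Psi_{0,\eta}=\Psi_{\delta,0}=0$ with $\eta\neq0$, then $KF=F$ and $K(F_\delta-F)=(F_\delta-F)/a$. Thus

$$0\le K^jF_\delta=F+a^{-j}(F_\delta-F)\qquad\text{for all }j.$$

Letting $j\to\infty$ gives $F_\delta\ge F$. Hence $F_\delta=F$ and $\delta=0$.

**(a) implies (b).** By disintegration, a rule satisfying (7) exists exactly when there are a finite $B$ and a random pair $(X,X')$ with

$$X'\sim F,\qquad \operatorname{law}(X)\le BF,\qquad \mathbb E[aS(X)\mid X']=S(X'). \tag{8}$$

The joint law of the pair is $F(dx)K(x,dy)$. Jensen's inequality then gives

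$$\mathbb E(\pm U-t)_+\le B\,\mathbb E(\pm aU-t)_+=Ba\,\mathbb E(\pm U-t/a)_+\qquad(t\ge0). \tag{9}$$

Iterating $j$ times, with $a^{-j}\ge2$, yields (2).

**(b) implies (a).** Fix any $a\in(0,1)$. Iterating (2) gives (9) for all large $B$. Choose $B$ so that also $1/B<\min\{\mathbb P(U>0),\mathbb P(U<0)\}$.

Let $\theta$ be the quantile function of $aU$. For $v\in[0,1/B]$, consider the image under $\theta$ of the uniform law on $(0,v)\cup(1-1/B+v,1)$. Its mean is continuous in $v$, positive at $0$ and negative at $1/B$. Choose $v$ giving mean zero, and call the resulting law $\mu$.

Put $t_-=\theta(v)<0$ and $t_+=\theta(1-1/B+v)>0$. Then $\mu\le B\operatorname{law}(aU)$, with equality outside $[t_-,t_+]$, and $\mu$ has no mass in $(t_-,t_+)$. We claim that

$$\mathbb E(U-t)_+\le\int(x-t)_+\,\mu(dx)\qquad\text{for all }t\in\mathbb R. \tag{10}$$

For $t\ge t_+$, this is (9). For $t\le t_-$, it follows from (9) with the minus sign, because both means are zero. Between $t_-$ and $t_+$, the right side is affine and the left side is convex, which proves the claim.

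Strassen's theorem (1965) states that two integrable laws with equal means satisfying (10) have a martingale coupling. That is, there are $U_1\sim\operatorname{law}(U)$ and $U_2\sim\mu$ with $\mathbb E[U_2\mid U_1]=U_1$. Given these variables, draw $X'$ from $F(\cdot\mid S=U_1)$ and, independently, $X$ from $F(\cdot\mid aS=U_2)$. This pair satisfies (8).

**(b) implies (c).** Let $K$ satisfy (7) at $a=p$. For $a\ge p$, the kernel

$$K^{(a)}=\kappa K+(1-\kappa)\mathrm{Id},\qquad \kappa=\frac{1/a-1}{1/p-1},$$

satisfies (7) at $a$ with the same cost. Write $K(S^2F)=QF$, where $Q(X')=\mathbb E[S(X)^2\mid X']$ is integrable. Then $K^{(a)}(S^2F)=Q_aF$ with $0\le Q_a\le Q+S^2$.

A kernel of mass at most $B$ multiplies $H^2$ by at most $B$, and adding a common measure does not increase $H$. By (6), replacing $F_\delta$ by $(1+\delta S/2)^2F$ thus changes $\lambda_{\delta,\eta}$ by $o(\delta)$ in Hellinger distance. The resulting measure has $F$-density

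$$m=1+\delta(1+\eta/a)S+\delta^2(a+\eta)Q_a/4 .$$

As $(\delta,\eta)\to0$, the ratio $(\sqrt m-1)/\delta$ tends pointwise to $S/2$, uniformly in $a$. It is dominated by $C(|S|+\sqrt Q)\in L^2(F)$, because $|\sqrt{1+x}-1|\le\min(|x|,\sqrt{|x|})$. Dominated convergence and (6) give

$$H(\lambda_{\delta,\eta},F_\delta)\le|\delta|\,\varpi(|\delta|+|\eta|),\qquad \varpi(x)\to0\ \text{ as }x\to0 .$$

We may take $\varpi$ bounded, since $\lambda_{0,\eta}=F$ and $H(F_\delta,F)\le C|\delta|$.

When $\epsilon_g=\epsilon_\pi=\epsilon$, the Cauchy–Schwarz and Markov inequalities now give $\bar H=o(\epsilon)$ uniformly under (1). If $\sqrt N\epsilon_N\to\infty$ slowly enough, then $N\bar H^2\le1$ eventually. Lemma 4 proves (c).

**(c) implies (b).** Take $q=\bar p$, and fix $t\ge0$ with $\mathbb E(U-t)_+>0$. With $\epsilon=\epsilon_N$, use Lemma 6 with

$$\delta=\epsilon\chi,\qquad v=\epsilon t/q,\qquad J=\{S>t\},\qquad \gamma=\mathbb E[h(X)\mid X\in J]-qv .$$

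If $\bar f$ is the density of $X$, then (6) gives $\bar f\to f$ and $h\bar f/\epsilon\to Sf$ in $L^1$. Hence

$$\gamma\,\mathbb P(X\in J)/\epsilon\to\mathbb E(U-t)_+,\qquad \mathbb E(h(X)-v)_+/\epsilon\to\mathbb E(U-t/q)_+ .$$

The first term of (5) is $O(\epsilon^{-2})=o(N)$, so

$$0<\liminf\frac{M^*}N\le C\,\frac{\mathbb E(U-t/q)_+}{\mathbb E(U-t)_+},$$

with $C$ independent of $t$. Iteration gives (2) for $U$. The choice $\delta=-\epsilon\chi$, $J=\{-S>t\}$ gives it for $-U$. ∎

## 9. Proofs of Theorem 2 and Corollary 3

### 9.1. Attainability

Rejection has cost $1/p$ and $H(\lambda_{\delta,\eta},F_\delta)\le|\eta|/p$. Regression imputation has cost $1$ and $H(\lambda_{\delta,\eta},F_\delta)\le H(F,F_\delta)\le C|\delta|$. Lemma 4 therefore settles Class I, and also the other classes when $\epsilon_\pi\le\epsilon_g^2$. From now on, $e_0=\epsilon_g\epsilon_\pi+\epsilon_g^2$.

Put $\ell_\delta(x)=f(x-\delta)/f(x)$. By a change of variables, Algorithm 1 gives $\lambda_{\delta,\eta}$ the density

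$$f(y)\left[s\Big(1+\frac\eta a\Big)\ell_\delta(\phi(y))+(1-s)\Big(1-\frac\eta{1-a}\Big)\right].$$

On $\{f>0\}$, this differs from $f(y-\delta)$ by $f(y)\psi(y)$, where

$$\psi=\eta\,\frac{s-a}{a(1-a)}+s\Big(1+\frac\eta a\Big)\big(\ell_\delta(\phi)-1\big)-(\ell_\delta-1). \tag{11}$$

The contribution to $H^2$ of any set on which $f$ and $\ell_\delta$ are positive is at most the integral of $f\psi^2/\ell_\delta$ over that set. All bounds below are uniform in $a\in[p,\bar p]$ and $|\delta|\le1$.

**Class III.** Here $S(y)=2\beta y/(1-y^2)$. With $u=1-|y|$, we have $1+|S|\asymp u^{-1}$ and $S'\asymp u^{-2}$. Hence $1-|\phi(y)|\asymp u$, $\phi'\asymp1$ and $w\asymp1$. The cost is bounded.

Choose $C_1$ so that $u>C_1|\delta|$ places both $y$ and $\phi(y)$ at distance at least $2|\delta|$ from $\pm1$. At both points, Taylor's theorem gives

$$\ell_\delta\asymp1,\qquad |\ell_\delta-1|\le C|\delta|/u,\qquad |\ell_\delta-1-\delta S|\le C\delta^2/u^2 .$$

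Since $s=a$ and $aS(\phi)=S$, equation (11) gives $|\psi|\le C(\delta^2+|\delta\eta|)/u^2$. Also $\int fu^{-4}<\infty$, because $\beta>3$.

On the rest of the line, both $\lambda_{\delta,\eta}$ and $F_\delta$ have density $O(|\delta|^\beta)$, supported on a set of length $O(|\delta|)$. Their masses there are $O(\delta^4)$. Thus $H^2\le C(\delta^4+\delta^2\eta^2)$. Averaging over $Z$ gives $\bar H\le Ce_0$, and Lemma 4 applies.

**Class II.** For $x\ge0$ we have $V''(x)\asymp(1+x)^{\rho-2}$, and for $x\ge1$ we have $S(x)\asymp x^{\rho-1}$. Consequently, for $y\ge0$,

$$y\le\phi_a(y)\le\phi_p(y)\le C(1+y),\qquad \phi_a'(y)=\frac{V''(y)}{aV''(\phi_a(y))}\asymp1 .$$

Both $\phi_p(y)/y$ and $\phi_p'(y)$ tend to $p^{-1/(\rho-1)}>1$. The nonnegative function $V(\phi_p(y))-V(y)$ has derivative $S(y)(\phi_p'(y)/p-1)$, so it is eventually increasing. With (3), this gives $f(y)/f(\phi(y))\le C/\Gamma_p(T)$ for all $y$.

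For $y>T$ we have $\phi(y)\ge y$ and $\phi'=S(y)/S(\phi(y))\le1$. Thus $\phi(y)\le Cy$ and $\phi'\asymp1$. Both choices of $s$ lie in $(0,1]$, and we may take

$$B= C/\Gamma_p(T).$$

Let $G(y)$ denote a function $C\exp(C|y|^{\rho-1})$, with constants that may change. Every power of $G$ is $F$-integrable. At both $y$ and $\phi(y)$, the functions $\ell_\delta$, $1/\ell_\delta$, $\partial_\delta\ell_\delta$ and $\partial_\delta^2\ell_\delta$ are bounded in absolute value by $G(y)$. Hence $|\psi|\le G$ and

$$|\psi-\psi_1|\le(\delta^2+|\delta\eta|)G,\qquad \psi_1=\eta\,\frac{s-a}{a(1-a)}+\delta\,[sS(\phi)-S].$$

If $\ell_\delta<1/2$, then $1\le16(\ell_\delta-1)^4$. So $1/\ell_\delta\le2+\delta^4G$ everywhere, and

$$H^2\le4\int\psi_1^2f+C(\delta^4+\delta^2\eta^2). \tag{12}$$

Put $\zeta=aS(\phi)-S$. This odd function vanishes on $[-T,T]$ and satisfies $|\zeta'(y)|\le Cy^{\rho-2}$ for $y>T$. Convexity of $V$ gives $f(T+x)\le f(T)e^{-S(T)x}$. Therefore

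$$\int\zeta^2f\le CT^{2\rho-4}f(T)\int_0^\infty x^2(1+x)^{2\rho}e^{-S(T)x}\,dx\le Cf(T)\,T^{-\rho-1}.$$

For $s=a$, we have $\psi_1=\delta\zeta$. For $s=S/S(\phi)$, we have $s-a=-\zeta/S(\phi)$, and so $|\psi_1|\le C|\eta\zeta|T^{1-\rho}$. Averaging (12) over $Z$ gives $\bar H\le C(e_0+e_1(T))$. Lemma 4 completes the proof of attainability.

### 9.2. Impossibility

Write $\epsilon=\epsilon_g$, which is small by assumption.

**Step 1: the product of the errors.** Let $\sigma,\tau$ be independent fair signs. In Lemma 5, take

$$\delta_\omega=\epsilon\sigma,\qquad \pi_\omega=\hat\pi(1+\epsilon_\pi\tau),\qquad u=\sigma(\epsilon_\pi-\tau)/2 .$$

The signs remain independent given one observation. Also $\mathbb E[\tau\mid z,I=1]=\epsilon_\pi$ and $\mathbb E[\sigma\mid z,I=0]=0$. Thus (4) holds with $b=0$ and $R=0$.

For $J=(0,\infty)$, symmetry gives $\mathbb P(X\in J)=1/2$ and

$$\mathbb E[u\mid X\in J]=\tfrac12\epsilon_\pi\,\mathbb P(|\xi|\le\epsilon)\ge c\,\epsilon_g\epsilon_\pi .$$

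Hence $M^*\le C(\epsilon_g\epsilon_\pi)^{-2}$.

**Step 2: the squared regression error, in Classes II and III.** In Lemma 6, let $\delta=0$ when $\chi=1$, and let $\delta=\pm\epsilon$ with equal probabilities when $\chi=-1$. Then

$$h=\frac{f-\bar f}{f+\bar f},\qquad \bar f(x)=\frac{f(x-\epsilon)+f(x+\epsilon)}2 .$$

In both classes $f\in C^2(\mathbb R)$, and $f''\ge0$ outside a compact subinterval of $\{f>0\}$. For small $\epsilon$, it follows that $h\le0$ outside a slightly larger such interval. On that interval, $h/\epsilon^2\to-f''/(4f)$ uniformly. The limit has a positive maximum $m$, since $f''(0)<0$.

Choose $m_1<m<m_2$ with $qm_2<m_1$, and a nondegenerate compact interval $J$ on which the limit exceeds $m_1$. Take $v=m_2\epsilon^2$ and $\gamma=(m_1-qm_2)\epsilon^2$. For small $\epsilon$, we have $h\le v$ everywhere, $h\ge qv+\gamma$ on $J$, and $\mathbb P(X\in J)\ge c$. So (5) gives $M^*\le C(\epsilon_g^{-2}+\epsilon_\pi^{-1})^2$. Together with Step 1, this yields

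$$M^*\le Ce_0^{-2}, \tag{13}$$

which settles Class III.

In the remaining steps, take $\delta=\epsilon\chi$ in Lemma 6. Then

$$h(x)=\tanh\frac{V(x+\epsilon)-V(x-\epsilon)}2 . \tag{14}$$

**Step 3: Class I.** Put $v=\epsilon\operatorname{ess\,sup}|S|$. Then $h\le v$, and $h/\epsilon\to S$ almost everywhere. Since $S$ is odd, the set $J=\{h\ge(1+q)v/2\}$ has $\mathbb P(X\in J)\ge c$ for small $\epsilon$. With $\gamma=(1-q)v/2$, inequality (5) gives $M^*\le C(\epsilon_g^{-1}+\epsilon_\pi^{-1})^2$. This settles Class I.

**Step 4: the tails in Class II.** We show that, for all $T$ at least a constant $T_0\ge1$,

$$M^*\le C\max\{N\Gamma_q(T),\ (e_0+e_1(T))^{-2}\}. \tag{15}$$

If $\epsilon>T^{-2\rho}$, then $e_1(T)\le\epsilon_\pi\sqrt{f(T)}\le C\epsilon_\pi\epsilon_g$, and (15) follows from (13).

Suppose instead that $\epsilon\le T^{-2\rho}$. Put

$$t=\phi_q(T)\asymp T,\qquad v=h(t),\qquad J=\big[T+1/S(T),\ T+2/S(T)\big].$$

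For $x\in J\cup\{t\}$, equation (14) gives

$$|h(x)-\epsilon S(x)|\le C(\epsilon^2T^{\rho-2}+\epsilon^3T^{3\rho-3})\le C\epsilon T^{-2}.$$

In particular, $v\le C\epsilon T^{\rho-1}$. We have $qS(t)=S(T)$, and $S(x)-S(T)\ge c/T$ on $J$. Thus $h\ge qv+\gamma$ on $J$ with $\gamma=c\epsilon/T$, once $T_0$ is large. Since $V$ varies by a bounded amount on $[T-\epsilon,T+2/S(T)+\epsilon]$,

$$\mathbb P(X\in J)\ge c\,f(T)\,T^{1-\rho}.$$

For $x\ge t$, we have $0\le h'(x)\le C\epsilon x^{\rho-2}$. Convexity of $V$ gives

$$\mathbb P(X>x)\le\mathbb P(\xi>x-\epsilon)\le\frac{f(t-\epsilon)}{S(t-\epsilon)}\,e^{-S(t-\epsilon)(x-t)} .$$

Here $f(t-\epsilon)\le Cf(t)$ and $S(t-\epsilon)\asymp T^{\rho-1}$. Therefore

$$\mathbb E(h(X)-v)_+=\int_t^\infty h'(x)\,\mathbb P(X>x)\,dx\le C\epsilon\, f(t)\,T^{-\rho}.$$

Substituting these estimates in (5) gives

$$M^*\le C\max\left\{\frac{T^{\rho+1}}{f(T)}\Big(\frac1{\epsilon_g}+\frac{T^{\rho-1}}{\epsilon_\pi}\Big)^2,\ N\frac{f(t)}{f(T)}\right\}\le C\max\{e_1(T)^{-2},\ N\Gamma_q(T)\}.$$

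Combined with (13), this proves (15).

**Step 5: choice of $T$.** If $N\Gamma_q(T_0)\le(e_0+e_1(T_0))^{-2}$, then $\mathcal M_q\ge cN\ge cM^*$. Otherwise the two continuous terms in (15) are equal at some $T>T_0$, because the first tends to zero and the second is bounded below. At this $T$ their maximum equals their minimum, so $M^*\le C\mathcal M_q$. ∎

### 9.3. Proof of Corollary 3

Put $\kappa=a^{\rho/(\rho-1)}$. Then $V(\phi_a(T))/V(T)\to1/\kappa$ as $T\to\infty$.

Write $V(T)=x\log N$. For $x$ beyond a large constant, $N\Gamma_a(T)<1$, so only bounded $x$ matters. For such $x$, $T$ is at most a power of $\log N$, and uniformly

$$N\Gamma_a(T)=N^{1-x(1/\kappa-1)+o(1)},\qquad e_1(T)^{-2}=N^{2r+x+o(1)} .$$

The minimum of these exponents is largest at $x=\kappa(1-2r)$, where it equals $2r+\kappa(1-2r)$. The exponent of $e_0^{-2}$ is $\min\{2r_g+2r_\pi,\max(4r_g,2r_\pi)\}$. Apply Theorem 2 and let $q\downarrow p$.

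In the Gaussian case, take $q=p$. Then $e_0^{-2}\asymp N$, and

$$N\Gamma_p(T)=Ne^{-(p^{-2}-1)T^2/2},\qquad e_1(T)^{-2}\asymp N^{1/2}T^5e^{T^2/2}.$$

The first expression decreases in $T$ and the second increases. They have the same order when $e^{T^2/(2p^2)}=N^{1/2}T^{-5}$. At this point $T\asymp\sqrt{\log N}$, and their common order is $N^{(1+p^2)/2}(\log N)^{5(1-p^2)/2}$. ∎
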